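\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pG}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}_{N,T}}
\newcommand{\ts}{\theta_t^\star}
\newcommand{\that}{\widehat{\theta}_t}
\newcommand{\xs}{x^\star_{n,t}}
\newcommand{\smax}{\sigma_{\max}^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Short Proof of the Regret Bound for\\
Multi-Task Conservative Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the $\widetilde O(\sqrt{rNT})$ regret bound of Lin and Moothedath for $T$ conservative linear bandits that share a rank-$r$ representation and are played for $N$ rounds. In their Gaussian model the regret is a sum of $2T$ centered Gaussian variables, and one Chernoff bound proves the theorem. The constant improves, and no estimation guarantee or sample-size condition is needed. Their proof treats the optimal actions, as well as the played ones, as Gaussian. We show that this is unnecessary when the action sets are drawn i.i.d., and that the bound is false if nothing is assumed about the optimal actions beyond a bounded baseline gap. The argument also exposes a limitation of the model: its assumptions force every greedy action to be optimal.
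\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly picks a vector and observes a noisy linear reward. In the multi-task version, several such problems are played side by side, and their parameters lie in a common low-dimensional subspace. In the conservative version, every action must earn a prescribed fraction of the reward of a baseline policy.

Lin and Moothedath \cite{LM} combined the two versions and proposed the Safe-AltGDmin algorithm. Their main result \cite[Theorem~4]{LM} imposes four sample-size conditions and restricts the step size $\gamma$, the exploration weight $\rho$, and the iteration count $L$. It concludes that the cumulative regret obeys
\begin{equation}\label{eq:LM}
\Reg\leqslant 4\sqrt2\,\mu\smax\sqrt{rNT(\rho^2-\rho+1)\log\tfrac1\delta}
\end{equation}
with probability at least $1-2\delta-MLd^{-10}$. Here $\mu\geqslant1$ is an incoherence parameter, $\smax$ is the top singular value of the parameter matrix, $d$ is the dimension, and $M$ is the number of epochs. Their proof passes through a spectral initialization guarantee, concentration bounds for least-squares and gradient steps, and two contraction theorems.

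\noindent{\bf Main Contributions:}
(1)~We prove \eqref{eq:LM} without any of these ingredients (Theorem~\ref{thm:regret}). The whole proof consists of Proposition~\ref{prop:tail} and Appendix~\ref{app:regret}. The safety guarantee for the greedy epochs has an equally short proof (Theorem~\ref{thm:safe}).
(2)~We prove that both results survive when the Gaussian law of the optimal actions, which \cite{LM} uses implicitly, is replaced by an arbitrary law (Theorem~\ref{thm:iid}).
(3)~We show by example that \eqref{eq:LM} needs some hypothesis on the optimal actions, and needs the played actions to be centered (Section~\ref{sec:ex}).

\noindent{\bf Related Work:}
Alternating gradient descent and minimization (AltGDmin) originates in \cite{NV}, with parallel work in \cite{Collins}. Its analysis was simplified in \cite{Vaswani}, extended to noisy data in \cite{SV}, and applied to bandits in \cite{LMV}. The proof in \cite{LM} builds on \cite{SV,LMV}, and we know of no other proof of \eqref{eq:LM}. Both \cite{LM} and \cite{LMV} describe their Gaussian assumption as restrictive in the greedy epochs. Yang et al.\ \cite{Yang} instead take the \emph{candidate} actions to be Gaussian and allow the chosen one to be biased. Our argument does not apply to that model. Exploration by perturbing a baseline goes back to \cite{KB,MTA}.

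The closest antecedent of our proof is a step of \cite{LM} itself, where the regret of the first epoch is bounded directly by a Gaussian tail inequality. Our observation is that this step covers the whole horizon. To handle dependence we use the classical fact that sub-Gaussian parameters are subadditive \cite{BK}, whose proof we include. Table~\ref{tab} compares the statements.

\begin{table}[t]
\caption{Bounds of the form $\Reg\leqslant K\smax\sqrt{rNT\log(1/\delta)}$.}
\label{tab}
\centering
\footnotesize
\begin{tabular}{lll}
\toprule
 & \cite[Theorem~4]{LM} & Theorem~\ref{thm:regret}\\
\midrule
Factor $K$ & $4\sqrt2\,\mu\sqrt{\rho^2-\rho+1}$ & $2\sqrt2$\\
Failure probability & $2\delta+MLd^{-10}$ & $\delta$\\
Sample-size conditions & four & none\\
Parameters $\gamma,\rho,L$ & restricted & arbitrary\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
\subsection{Multi-Task Conservative Bandits}
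In round $n\in[N]$, task $t\in[T]$ has an action set $\X_{n,t}\subset\bR^d$ and a baseline action $x_{b_{n,t}}$. It plays a vector $x_{n,t}$ and observes
$y_{n,t}=\ip{x_{n,t}}{\ts}+\eta_{n,t}$,
where $\ts$ is fixed and unknown. Let $\xs$ maximize $\ip{x}{\ts}$ over $\X_{n,t}$. The regret is
\[
\Reg=\sum_{t=1}^T\sum_{n=1}^N\ip{\xs-x_{n,t}}{\ts}.
\]
The baseline reward is $r_{b_{n,t}}=\ip{x_{b_{n,t}}}{\ts}$, and the baseline gap is $\kappa_{b_{n,t}}=\ip{\xs}{\ts}-r_{b_{n,t}}$. Given $\alpha\in(0,1)$, the played action is \emph{safe} if $\ip{x_{n,t}}{\ts}\geqslant(1-\alpha)r_{b_{n,t}}$.

In \cite{LM} the action set is written $\X$. We allow it to vary, since on a fixed set the greedy rule would repeat one action throughout an epoch.

\subsection{Preliminaries}
As in \cite{LM}, the matrix $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]$ has rank $r$ and largest singular value $\smax$. Its columns satisfy $0<l\leqslant\|\ts\|\leqslant u$, and $\mu=u/l$. From the latter condition we use only that $\ts\neq0$ and $\mu\geqslant1$. We do not use the assumption in \cite{LM} that the baseline gaps are bounded.

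\noindent{\bf Notations:}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. The first epoch consists of the rounds $n\leqslant\pG_1$.

\begin{assume}[Played actions]\label{as:played}
The vectors $x_{n,t}$ and the noise variables $\eta_{n,t}$ are mutually independent, with $\eta_{n,t}\sim\N(0,\sigma_\eta^2)$ and $x_{n,t}\sim\N(0,c_nI)$ for constants $c_n\in(0,1]$.
\end{assume}
With $c_n=1$ this is \cite[Assumption~3]{LM}. The appendix of \cite{LM} takes each first-epoch action to be a convex combination of two independent standard Gaussian vectors, which gives $c_n=(1-\rho)^2+\rho^2$ for $n\leqslant\pG_1$. Both conventions are covered.

\begin{assume}[Optimal actions]\label{as:opt}
For each $t$, the vectors $x^\star_{1,t},\dots,x^\star_{N,t}$ are i.i.d.\ standard Gaussian.
\end{assume}
This is not listed separately in \cite{LM}, but it is how the Gaussian assumption is applied in the proof of \eqref{eq:LM}. That proof assigns to the first-epoch regret of task $t$ the law $\N(0,2\pG_1(\rho^2-\rho+1)\|\ts\|^2)$. In the identity
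\[
2(\rho^2-\rho+1)=1+(1-\rho)^2+\rho^2,
\]
the leading $1$ is the contribution of $\xs$. The later epochs are treated in the same way. We assume nothing about the dependence between optimal and played actions, or between the optimal actions of different tasks.

For readers who take \cite[Assumption~3]{LM} to concern only the played actions, we also treat the following alternative.

\begin{assume}[Optimal actions with an arbitrary law]\label{as:iid}
For each $t$, the vectors $x^\star_{1,t},\dots,x^\star_{N,t}$ are i.i.d., and $x^\star_{\pG_1+1,t}$ is independent of the played actions and noise of the first epoch.
\end{assume}
This holds whenever each task draws its action set afresh in every round from a fixed distribution, with a fixed rule for ties.

\section{The Safe-AltGDmin Algorithm}\label{sec:alg}
We recall the algorithm of \cite{LM}. Its details matter only for Theorem~\ref{thm:iid}. The horizon is cut into $M=\lceil\log_2\log_2N\rceil$ epochs at the times $\pG_0=0$, $\pG_m=N^{1-2^{-m}}$ for $0<m<M$, and $\pG_M=N$. We take $M\geqslant2$ and, like \cite{LM}, ignore rounding.

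\subsection{Conservative and Greedy Exploration}
In the first epoch, $x_{n,t}=(1-\rho)x_{b_{n,t}}+\rho\zeta_{n,t}$, where $\rho\in[0,1]$ is fixed and the $\zeta_{n,t}$ are independent standard Gaussian vectors. In epoch $m\geqslant2$, the action $x_{n,t}$ maximizes $\ip{x}{\that^{(m-1)}}$ over $\X_{n,t}$.

\subsection{AltGDmin Estimation}
After epoch $m$, each task splits its new data into nonempty blocks $(\Phi_{t,j},Y_{t,j})$ of equal size. The rows of $\Phi_{t,j}$ are actions, and the entries of $Y_{t,j}$ are their rewards. The index $j$ runs over $1,\dots,2L$, with an extra block $j=0$ when $m=1$.

For $m=1$, form $\widetilde Y_t$ from $Y_{t,0}$ by zeroing each entry whose square exceeds $\widetilde C$ times the average squared reward. Here $\widetilde C>1$; the choice in \cite{LM} is at least $9$. Let $B_0$ hold the top $r$ left singular vectors of the matrix $\widehat\Theta_0$ with columns $\Phi_{t,0}^\top\widetilde Y_t/\pG_1$. For $m\geqslant2$, let $B_0$ be the last iterate of the preceding epoch. For $\ell=1,\dots,L$, compute
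\begin{align*}
w_{t,\ell}&=(\Phi_{t,\ell}B_{\ell-1})^\dagger Y_{t,\ell},\\
D_\ell&=\sum_{t=1}^T\Phi_{t,L+\ell}^\top\big(\Phi_{t,L+\ell}B_{\ell-1}w_{t,\ell}-Y_{t,L+\ell}\big)w_{t,\ell}^\top,\\
B_\ell&=\mathrm{QR}\Big(B_{\ell-1}-\frac{\gamma}{\pG_m-\pG_{m-1}}D_\ell\Big).
\end{align*}
Here $\mathrm{QR}$ returns the orthonormal factor, normalized so that the triangular factor has positive diagonal. The output is $\that^{(m)}=B_Lw_{t,L}$.

\section{Main Results and Guarantees}
We treat safety first, then regret, and finally remove the Gaussian law of the optimal actions. The regret bound does not depend on the other two results.

\begin{theorem}\label{thm:safe}
Under Assumptions~\ref{as:played} and~\ref{as:opt}, almost surely $\ip{x_{n,t}}{\ts}=\ip{\xs}{\ts}$ for all $n>\pG_1$ and $t\in[T]$. In particular, each such action is safe whenever $\kappa_{b_{n,t}}+\alpha r_{b_{n,t}}\geqslant0$.
\end{theorem}

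\noindent{\bf Discussion on Theorem~\ref{thm:safe}.}
This implies the safety guarantee \cite[Theorem~1]{LM}, whose hypothesis takes the logarithm of a positive multiple of $\kappa_{b_{n,t}}+\alpha r_{b_{n,t}}$ and so presupposes that it is positive. The theorem also shows that the model is degenerate, since it leaves no room for a greedy mistake.

\noindent{\bf Proof Sketch (Details in Appendix~\ref{app:safe}).}
The regret of a greedy round is nonnegative and has mean zero.

\begin{theorem}[Main theorem]\label{thm:regret}
Let Assumptions~\ref{as:played} and~\ref{as:opt} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg\leqslant2\sqrt2\,\smax\sqrt{rNT\log\tfrac1\delta}.
\end{equation}
\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{thm:regret}.}
Since $\rho^2-\rho+1\geqslant3/4$, the right side of \eqref{eq:LM} is at least $\sqrt3\,\mu$ times the right side of \eqref{eq:main}. The failure probability is smaller as well. Hence Theorem~\ref{thm:regret} implies \cite[Theorem~4]{LM}, for every choice of the parameters and sample sizes.

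\noindent{\bf Proof Sketch (Details in Appendix~\ref{app:regret}).}
The total optimal reward and the total expected reward collected by task $t$ are centered Gaussians, each with standard deviation at most $\sqrt N\|\ts\|$. These $2T$ standard deviations add up to at most $2\smax\sqrt{rNT}$. A Chernoff bound that allows arbitrary dependence gives \eqref{eq:main}.

\begin{remark}
The value of $L$ printed in \cite[Theorem~4]{LM} is a positive multiple of the logarithm of a number that is at most $\sqrt2/3$, so it is negative. The reciprocal of that number was presumably intended. Our results hold for every $L\geqslant1$, so the correction does not affect them.
\end{remark}

\begin{theorem}\label{thm:iid}
Run Safe-AltGDmin with any $\gamma$, any $\rho\in[0,1]$, and any $L\geqslant1$. Under Assumptions~\ref{as:played} and~\ref{as:iid}, the conclusions of Theorems~\ref{thm:safe} and~\ref{thm:regret} hold.
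\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{thm:iid}.}
For i.i.d.\ action sets, \eqref{eq:LM} therefore follows from the Gaussian assumption on the played actions alone. No convergence rate is needed here either. We use only that the first estimate comes arbitrarily close to the truth with positive probability.

\noindent{\bf Proof Sketch (Details in Appendix~\ref{app:iid}).}
In the direction $\that^{(1)}$, the greedy action scores at least as much as the optimal action. The optimal action thus inherits a Gaussian upper tail in that direction. By Fatou's lemma this property passes to the direction $\ts$, which is all that the earlier proofs require.

\section{Examples}\label{sec:ex}
Fix $\Delta\geqslant0$ and put $v_t=\Delta\ts/\|\ts\|^2$. Let the baseline actions be i.i.d.\ standard Gaussian vectors $g_{n,t}$, independent of the perturbations and the noise.

\noindent{\bf The assumptions are consistent:}
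If $\X_{n,t}=\{g_{n,t}\}$ in every round, then Assumptions~\ref{as:played}--\ref{as:iid} all hold.

\noindent{\bf A hypothesis on the optimal actions is needed:}
Let $\X_{n,t}=\{g_{n,t},g_{n,t}+v_t\}$ for $n\leqslant\pG_1$, and $\X_{n,t}=\{g_{n,t}\}$ afterwards. Assumption~\ref{as:played} holds, with $c_n=1$ throughout if $\rho=0$. The baseline gaps lie in $[0,\Delta]$, as \cite[Assumption~2]{LM} permits. However,
\begin{equation}\label{eq:ex}
\Reg=\pG_1T\Delta+\rho\sum_{t=1}^T\sum_{n=1}^{\pG_1}\ip{g_{n,t}-\zeta_{n,t}}{\ts}.
\end{equation}
The number $\Delta$ appears neither in the last sum, nor in \eqref{eq:LM}, nor in the parameter and sample-size conditions of \cite[Theorem~4]{LM}. So \eqref{eq:LM} fails with probability tending to one as $\Delta\to\infty$.

\noindent{\bf Centering is needed:}
Now offer both $g_{n,t}$ and $g_{n,t}+v_t$ in every round, with ties broken toward $g_{n,t}$. Assumption~\ref{as:iid} holds. Given the past, each greedy action has law $\N(0,I)$ or $\N(v_t,I)$. The regret is at least the right side of \eqref{eq:ex}, so \eqref{eq:LM} fails again.

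\section{Conclusion}
This paper derived the regret bound of \cite{LM}, with a smaller constant and fewer conditions, from one Chernoff bound. The proof is short because the bound is a consequence of the Gaussian model. For the same reason, the bound does not measure the benefit of learning a representation. We have not addressed the estimation guarantees \cite[Theorems~2 and~3]{LM} or safety in the first epoch. Nor do we bound the regret of Safe-AltGDmin when greedy selection biases the played action, as happens with several independent Gaussian candidates. That setting lies outside Assumption~\ref{as:played} and calls for an analysis of the estimator.

\appendices
\section{Preliminaries}
Say that a random variable $Z$ has \emph{scale} $s>0$ if $\bE e^{\lambda Z}\leqslant e^{\lambda^2s^2/2}$ for all $\lambda\geqslant0$. A centered Gaussian of variance at most $s^2$ has scale $s$.

\begin{prop}[Classical; cf.\ \cite{BK}]\label{prop:tail}
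Let $Z_1,\dots,Z_k$ have scales $s_1,\dots,s_k$, with arbitrary dependence, and let $s=\sum_is_i$. For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\sum_iZ_i\leqslant s\sqrt{2\log(1/\delta)}$.
\end{prop}
\begin{proof}
By convexity of the exponential, for $\lambda\geqslant0$,
\[
\bE e^{\lambda\sum_iZ_i}\leqslant\sum_i\frac{s_i}{s}\,\bE e^{\lambda sZ_i/s_i}\leqslant e^{\lambda^2s^2/2}.
\]
Markov's inequality gives $\bP\{\sum_iZ_i>\lambda s^2\}\leqslant e^{-\lambda^2s^2/2}$. Take $\lambda=\sqrt{2\log(1/\delta)}/s$.
\end{proof}

\section{Supporting Results and Proofs}
\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
For $n>\pG_1$ we have $x_{n,t}\in\X_{n,t}$, so $\ip{\xs-x_{n,t}}{\ts}\geqslant0$. This variable has mean zero, and hence vanishes almost surely. It follows that
\[
\ip{x_{n,t}}{\ts}-(1-\alpha)r_{b_{n,t}}=\kappa_{b_{n,t}}+\alpha r_{b_{n,t}},
\]
which gives the safety claim. \qed

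\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
Write $\Reg=\sum_{t=1}^T(U_t+V_t)$, where
\[
U_t=\sum_{n=1}^N\ip{\xs}{\ts},\qquad V_t=-\sum_{n=1}^N\ip{x_{n,t}}{\ts}.
\]
By Assumptions~\ref{as:played} and~\ref{as:opt}, each $U_t$ and each $V_t$ is a centered Gaussian of variance at most $N\|\ts\|^2$, and so has scale $\sqrt N\|\ts\|$. By the Cauchy--Schwarz inequality and $\operatorname{rank}\Theta^\star=r$, these $2T$ scales add up to
\[
2\sqrt N\sum_{t=1}^T\|\ts\|\leqslant2\sqrt{NT}\,\|\Theta^\star\|_F\leqslant2\smax\sqrt{rNT}.
\]
Proposition~\ref{prop:tail} gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
\begin{lemma}\label{lem:supp}
Under Assumption~\ref{as:played}, $\bP\{\|\that^{(1)}-\ts\|<\varepsilon\}>0$ for all $t\in[T]$ and $\varepsilon>0$.
\end{lemma}
\begin{proof}
Call a list of first-epoch actions and noise values a \emph{data set}. By Assumption~\ref{as:played}, every neighborhood of a data set with zero noise has positive probability. It thus suffices to find one such data set at which the output equals $\ts$ and is continuous.

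Let $S$ be the column space of $\Theta^\star$, and let $b$ be the block size. The affine space $H_t=\{x\in S:\ip{x}{\ts}=1\}$ has dimension $r-1$ and misses the origin. Choose $b$ points of $H_t$, of which $\min\{b,r\}$ are affinely independent. Translate them within $H_t$ so that their mean is $\ts/\|\ts\|^2$. Use these points as the rows of every block $\Phi_{t,j}$, and set the noise to zero. Then $\Phi_{t,j}$ has rank $\min\{b,r\}$, and its row space lies in $S$ and contains $\ts$.

All rewards equal $1<\widetilde C$, so nothing is truncated at or near this data set. Column $t$ of $\widehat\Theta_0$ is a positive multiple of $\ts$, so $B_0$ is an orthonormal basis of $S$. For any such basis $B$, the matrix $\Phi_{t,j}B$ has full rank, its row space contains $B^\top\ts$, and $Y_{t,j}=\Phi_{t,j}BB^\top\ts$. Hence
\[
(\Phi_{t,j}B)^\dagger Y_{t,j}=B^\top\ts.
\]
By induction on $\ell$, we get $w_{t,\ell}=B_0^\top\ts$, $D_\ell=0$, and $B_\ell=B_0$. The output is $B_0B_0^\top\ts=\ts$.

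Now take a sequence of data sets converging to this one. The matrices $\widehat\Theta_0$ converge to a rank-$r$ matrix with column space $S$. By compactness, every subsequence has a further subsequence along which $B_0$ converges to an orthonormal basis of $S$. The pseudoinverse and $\mathrm{QR}$ are continuous at matrices of full rank, so the output tends to $\ts$ along that subsequence. It therefore tends to $\ts$ along the whole sequence.
\end{proof}

Fix $t\in[T]$ and $\lambda\geqslant0$, put $n=\pG_1+1$, and define
\[
F(v)=\bE e^{\lambda\ip{\xs}{v}},\qquad v\in\bR^d.
\]
The greedy rule gives $\ip{\xs}{\that^{(1)}}\leqslant\ip{x_{n,t}}{\that^{(1)}}$. The estimate $\that^{(1)}$ is a function of the first-epoch data. So it is independent of $\xs$ by Assumption~\ref{as:iid}, and independent of $x_{n,t}$ by Assumption~\ref{as:played}. Exponentiating and conditioning on $\that^{(1)}$ shows that it lies almost surely in the set
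\[
\{v\in\bR^d:F(v)\leqslant e^{\lambda^2\|v\|^2/2}\}.
\]
This set is closed by Fatou's lemma, so it contains $\ts$ by Lemma~\ref{lem:supp}. As $\lambda$ was arbitrary, $\ip{\xs}{\ts}$ has scale $\|\ts\|$.

The optimal actions of task $t$ are i.i.d., so the same holds for every $n\in[N]$, and $U_t$ has scale $\sqrt N\|\ts\|$. This is the only property of $U_t$ used in Appendix~\ref{app:regret}, so \eqref{eq:main} follows.

Finally, let $n>\pG_1$ and $Z=\ip{\xs}{\ts}$. This variable is integrable, because it has a finite scale and is bounded below by the Gaussian $\ip{x_{n,t}}{\ts}$. The lower bound gives $\bE Z\geqslant0$. Jensen's inequality gives $\bE Z\leqslant\lambda\|\ts\|^2/2$ for all $\lambda>0$. Hence $\bE Z=0$, and the argument of Appendix~\ref{app:safe} applies. \qed

\end{document}
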